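# One Number per Edge: Generic Local Rigidity of Fundamental Forms Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fundamental forms graph (FFG) stores a length and a dihedral angle on each of the $3n-6$ edges of a triangulated sphere. This is twice the number of degrees of freedom of its $n$ points, and we ask which half can be discarded. We prove that each edge may keep either feature, in any pattern that retains at least one length, and almost every mesh is still determined locally. With one additional pooled scalar, almost every mesh is determined globally among meshes without collinear faces. For $n\ge5$, local determination of almost every mesh also survives any real-analytic compression of the two features to one number, provided it is shared by all edges and does not ignore length.

## Introduction

What a geometric graph neural network (GNN) can distinguish depends on the rigidity of the graph it receives (Sverdlov and Dym 2025). This has motivated sparse graphs whose edges carry both lengths and dihedral angles (Wang et al. 2025). The fundamental forms graph of (Anonymous n.d.) fits a triangulated sphere to a point cloud and records both features on every edge. These $6n-12$ numbers determine the cloud, which has only $3n-6$ degrees of freedom.

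Two ways of removing the surplus are understood. For almost every mesh, (1) the lengths alone determine the shape locally (Gluck 1975), and (2) the angles alone determine it locally up to scale (Amenta and Rojas 2018). Neither result covers a graph in which some edges have lost their length and the others their angle. Neither covers a network that first compresses the two features into a single channel. Convexity, on which both results rest, does not help here, because mixed data can be singular at a convex mesh.

We therefore ask whether one number per edge is enough, whichever number it is. Our answers hold for every genus-0 template and almost every placement of its vertices.

- Every edge-by-edge choice between length and angle, other than all angles, gives local coordinates on the space of shapes (Theorem 0.1). One explicit pooled scalar makes these data a complete invariant among meshes without collinear faces (Proposition 0.1).
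- For $n\ge5$, every shared analytic encoder $f(\ell,\phi)$ that depends on $\ell$ gives local coordinates. Poles in $\phi$ are allowed, and in this class the bound on $n$ is sharp (Theorem 0.2).

The first argument also applies to generic convex polytopes. For simple polytopes it gives an exact combinatorial criterion (Proposition 0.2).

## Background

This section fixes notation and states the known results that we use.

**Meshes and Shapes** A *template* $T$ is an oriented simplicial triangulation of the sphere with $n\ge4$ vertices and edge set $\mathcal E$. Put $m=|\mathcal E|=3n-6$. A placement of the vertices in $\mathbb R^3$ is *admissible* if no face is collinear. Self-intersections are allowed.

Let the edge $e$ separate faces $\tau,\tau'$ with unit normals $\hat n_\tau,\hat n_{\tau'}$, and let $\hat t_{e,\tau}$ be its unit tangent as oriented by $\tau$. Its features are its length $\ell_e$ and the angle $\phi_e\in\mathbb R/2\pi\mathbb Z$ of the rotation about $\hat t_{e,\tau}$ that takes $\hat n_\tau$ to $\hat n_{\tau'}$.

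The *shape space* $\Sigma$ consists of the admissible placements modulo orientation-preserving rigid motions. Putting one face in standard position identifies $\Sigma$ with an open semialgebraic subset of $\mathbb R^m$. It is connected, because collinearity has codimension two. The features are real-analytic on $\Sigma$.

We call a list of $m$ features *rigid at* $X$ if their differentials at $X$ are independent. They are then local coordinates on $\Sigma$, which no shorter list can be. We often use the fact that an analytic function on a connected manifold is either identically zero or nonzero almost everywhere (a.e.).

**Known Rigidity Results**

- **(R1)** The values $(\ell_e,\phi_e)_{e\in\mathcal E}$ determine $X\in\Sigma$, since the faces can be attached one at a time (Wang, Liu, and Tong 2012).
- **(R2)** The lengths are rigid at a.e. $X$ (Dehn 1916; Gluck 1975).
- **(R3)** At a.e. $X$, the only tangent vectors with $\delta\phi=0$ are infinitesimal scalings (Mazzeo and Montcouquiol 2011; Amenta and Rojas 2018).

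**The Schläfli Matrix** Let $\hat c_{e,\tau}=\hat t_{e,\tau}\times\hat n_\tau$. Then $d\phi_e=-\hat c_{e,\tau}\cdot d\hat n_\tau-\hat c_{e,\tau'}\cdot d\hat n_{\tau'}$. Since $\sum_{e\subset\tau}\ell_e\hat c_{e,\tau}=0$ for every face, we obtain the classical Schläfli identity

$$\sum_e\ell_e\,d\phi_e=0. \tag{1}$$

Where the lengths are local coordinates, put $H=\partial\phi/\partial\ell$. By (1), $d(\sum\ell_e\phi_e)=\sum\phi_e\,d\ell_e$, so $H$ is a Hessian and is symmetric. By (R3), $\ker H=\mathbb R\ell$ a.e.

## Masked Fundamental Forms Graphs

**Definition 0.1.** *(Mask) A mask is a partition $\mathcal E=L\sqcup A$. The masked FFG keeps the features*

$$\mu_L(X)=\big((\ell_e)_{e\in L},\,(\phi_e)_{e\in A}\big).$$

The idea is that a generic motion preserving $\mu_L$ must change every discarded feature at constant speed. This is impossible for an angle, because its cosine is algebraic in the lengths.

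**Lemma 0.1.** *(Angles Cannot Move) At a.e. $X$, every tangent vector in $\ker d\mu_L$ has $\delta\phi_e=0$ for all $e\in\mathcal E$.*

*Proof.* For each $e$, the image of $(\ell,\cos\phi_e)$ is a semialgebraic subset of $\mathbb R^{m+1}$ of dimension at most $m$. Hence some nonzero polynomial $P_e$ satisfies $P_e(\ell,\cos\phi_e)\equiv0$.

Let $X_0$ have features $(\ell^0,\phi^0)$. Assume that $d\ell$ is invertible at $X_0$, that $d\mu_L$ has its maximal rank there, and that no $P_e(\ell^0,\cdot)$ is the zero polynomial. By (R2) and analyticity this holds for a.e. $X_0$. We use $\ell$ as coordinates near $X_0$.

Take a vector in $\ker d\mu_L$ at $X_0$, with $\delta\ell=y$ and $\delta\phi=z=H(X_0)y$. Then $y$ vanishes on $L$ and $z$ vanishes on $A$. Keeping $y$ and $z$ constant, consider the form

$$\vartheta=\sum_{e\in L}z_e\,d\ell_e-\sum_{e\in A}y_e\,d\phi_e=\big(z-H(X)y\big)\cdot d\ell .$$

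The second equality uses the symmetry of $H$. The form $\vartheta$ vanishes at $X_0$, and it is the pullback under $\mu_L$ of a constant covector.

By the constant rank theorem, the local fiber $\mathcal F$ of $\mu_L$ through $X_0$ is a submanifold with tangent spaces $\ker d\mu_L$, and $d\mu_L$ has the same image at all points of $\mathcal F$. So $\vartheta$ vanishes at every point of $\mathcal F$, that is, $H(X)y=z$ on $\mathcal F$. The constant vector field $y$ is therefore tangent to $\mathcal F$. For small $t$, the shape with lengths $\ell^0+ty$ thus lies in $\mathcal F$ and has angles $\phi^0+tz$. Consequently

$$P_e\big(\ell^0+ty,\ \cos(\phi_e^0+tz_e)\big)=0$$

for small $t$, and by analyticity for all real $t$.

Suppose $z_e\neq0$. The cosine takes each value $c\in[-1,1]$ infinitely often, so the polynomial $t\mapsto P_e(\ell^0+ty,c)$ is zero. Setting $t=0$ gives $P_e(\ell^0,\cdot)\equiv0$, which was excluded. Hence $z=0$. □

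**Theorem 0.1.** *(Mixed Rigidity) For every template and every mask with $L\ne\emptyset$, the features $\mu_L$ are rigid at a.e. $X$. Equivalently, every proper principal minor of $H$ is nonzero a.e.*

*Proof.* By Lemma 0.1 and (R3), a vector in $\ker d\mu_L$ is a scaling. It preserves a length, so it is zero. In the coordinates $\ell$, the Jacobian of $\mu_L$ is the principal minor of $H$ on $A$. □

**Pooled Curvature** A masked FFG can still have several isolated realizations. To separate them we add the single number

$$W_L=\sum_{e\in L}\ell_e\phi_e,\qquad \phi_e\in(-\pi,\pi].$$

Label each edge by the type and value of its retained feature. We call a one-layer GNN $F$ *maximally expressive* if its output determines $W_L$ and the multiset, over all nodes, of the multisets of incident labels.

**Proposition 0.1.** *(Complete Invariant) Let any rule assign to each point cloud a template on its points and a mask with $L\ne\emptyset$. Let $F$ be maximally expressive. For a.e. cloud $X$ and every cloud $Y$ whose mesh is admissible,*

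$$F(X)=F(Y)\ \Longrightarrow\ X\cong Y\text{ up to }E(3)\text{ and relabeling.}$$

*Proof.* There are finitely many templates and masks on $n$ labeled points, so we may fix those of $X$. By Theorem 0.1, $\mu_L$ is a local diffeomorphism off a null set. Hence preimages of null sets are null, and the labels of a.e. $X$ are distinct.

As in (Anonymous n.d., Proposition 0.1), distinct labels give a label-preserving isomorphism of the two graphs, since each label occurs at exactly two nodes. The isomorphism preserves faces (Whitney 1932). If it reverses orientation, we reflect $Y$ and reverse its orientation, which changes no feature. So we may assume that $X,Y\in\Sigma$ have equal values of $\mu_L$ and of $W_L$.

Cover the regular points of $\mu_L$ by countably many open sets $U_j$, each mapped diffeomorphically by $\mu_L$ and equipped with real branches of the angles. List each set once for every choice of branches. On $\mu_L(U_j)$, the sum $\sum_L\ell_e\phi_e$ becomes an analytic function $W_j$, and (1) gives

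$$dW_j=\sum_{e\in L}\phi_e\,d\ell_e-\sum_{e\in A}\ell_e\,d\phi_e. \tag{2}$$

Thus the partial derivatives of $W_j$ are, up to sign, the discarded features.

The set on which $W_j=W_k$ but $dW_j\ne dW_k$ is a hypersurface, so it is null. The critical values of $\mu_L$ are null by Sard's theorem. For a.e. $X$, the value $\mu_L(X)$ avoids all these sets. Then $X\in U_j$ and $Y\in U_k$ for some $j,k$ whose branches take the principal values at $X$ and $Y$. At $\mu_L(X)$ we have $W_j=W_k$, hence $dW_j=dW_k$. By (2), all features of $X$ and $Y$ agree, and (R1) finishes the proof. □

**Polygonal Faces** Consider the convex polytopes of one oriented combinatorial type, modulo orientation-preserving rigid motions. They form a connected semialgebraic analytic manifold of dimension $|\mathcal E|$ (Steinitz and Rademacher 1934; Rastanawi, Sinn, and Ziegler 2021). The edge lengths are rigid a.e. on this manifold (Himmelmann, Schulze, and Winter 2025, Theorem 5.2).

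**Proposition 0.2.** *(Convex Polytopes) Fix a combinatorial type and a mask. At a.e. convex realization, every vector in $\ker d\mu_L$ is a parallel displacement of the faces. If all vertices have degree three, then $\mu_L$ is rigid a.e. if and only if, for every $k\ge2$, any $k$ faces have at most $2k-3$ edges of $A$ between them.*

*Proof.* The proofs of (1) and Lemma 0.1 apply without change. A first-order deformation of a convex polytope that preserves all dihedral angles preserves the face normals up to a common rotation (Mazzeo and Montcouquiol 2011; Winter 2026, Theorem 1). This gives the first claim.

Parallel displacements correspond bijectively to solutions of the closing equations $\sum_{e\subset\tau}\delta\ell_e\,\hat t_{e,\tau}=0$. With $\sigma_e=\delta\ell_e/\sin\phi_e$, these read

$$\sum_{e=\tau\cap\tau'}\sigma_e\,\hat n_\tau\times\hat n_{\tau'}=0\qquad\text{for each face }\tau.$$

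After a rotation, write $\hat n_\tau=c_\tau(y_\tau,1)$ with $y_\tau\in\mathbb R^2$. The equations say that $c_\tau c_{\tau'}\sigma_e$ is an equilibrium stress of the dual graph placed at the points $y_\tau$. So at a.e. realization, $\mu_L$ is rigid exactly when no nonzero stress is supported on $A$.

If all vertices have degree three, the face planes can be perturbed independently, so the $y_\tau$ are generic for a.e. realization. A generic plane framework has no nonzero stress exactly when any $k\ge2$ vertices span at most $2k-3$ edges (Pollaczek-Geiringer 1927; Laman 1970). □

## Encoded Fundamental Forms Graphs

We return to triangulated templates and now let each edge combine its two features.

**Definition 0.2.** *(Edge Encoder) An encoder is a function $f(\ell,\phi)=g(\ell,\phi)/h(\phi)$, where $g$ is real-analytic on $\mathbb R^2$ and $h\not\equiv0$ is real-analytic on $\mathbb R$. The encoded FFG keeps the numbers $f(\ell_e,\phi_e)$ with $\phi_e\in(-\pi,\pi)$. These are defined for a.e. $X$.*

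Examples are the discrete mean curvatures $\ell\phi$ and $\ell\tan(\phi/2)$, and any scalar multilayer perceptron with analytic activations.

**Lifted Angles** On the universal cover $\widetilde\Sigma$, the angles have real analytic lifts. There are countably many choices of lifts, and near any shape with no angle equal to $\pi$ the principal values agree with one of them. It therefore suffices to show, for an arbitrary choice, that the relevant Jacobian is not identically zero on $\widetilde\Sigma$. From now on $\phi_e$ denotes a lift. *Meromorphic* means a quotient of real-analytic functions. A meromorphic identity that holds on an open set holds on all of $\widetilde\Sigma$.

**Lemma 0.2.** *(Winding) There is a loop in $\Sigma$ along which every $\phi_e$ increases by $2\pi w_e$, where each $w_e$ is a nonzero integer.*

*Proof.* Fix $e$, and rotate the third vertex of one incident face once around the line of $e$. The angle $\phi_e$ winds once. A small perturbation of this loop avoids the inadmissible placements, which have codimension two. So the winding vectors form a subgroup of $\mathbb Z^{\mathcal E}$ that lies in no coordinate hyperplane. Such a subgroup contains a vector with no zero entry. □

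In particular no $\phi_e$ is constant. Moreover, an identity in $X$ and $\phi$ remains true when $\phi$ is replaced by $\phi+2\pi jw$ for any $j\in\mathbb Z$.

**Short Edges** Every template with $n\ge5$ has an edge $uv$ whose ends have exactly two common neighbors $a,b$ (Steinitz and Rademacher 1934). Contracting it gives a template $T'$ with shape space $\Sigma'$. The edges $ua,va$ merge into one edge, with features $(\ell_a',\phi_a')$, and likewise for $b$.

**Lemma 0.3.** *(Vertex Splitting) There is a product chart $(X',\psi_a,\psi_b,\varepsilon)$, with $X'\in\Sigma'$ and $\varepsilon$ near $0$, whose part $\varepsilon>0$ is an open subset of $\Sigma$. All features extend analytically to this chart, and $\ell_{uv}=\varepsilon$. On $\{\varepsilon=0\}$, no angle is constant,*

$$\ell_{ua}=\ell_{va}=\ell'_a,\qquad \phi_{ua}=\psi_a,\qquad\phi_{va}=\phi_a'-\psi_a, \tag{3}$$

*the same holds for $b$, and all remaining edges other than $uv$ have their features in $X'$.*

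*Proof.* Choose $X'$ with $x_u,x_a,x_b$ not collinear. Put $x_v=x_u+\varepsilon\omega$, where the unit vector $\omega$ is not parallel to their plane.

For $\varepsilon>0$, the normal of the face $uva$ is the unit vector along $\pm\omega\times(x_a-x_u)$, and the tangent of $uv$ is $\pm\omega$. Neither depends on $\varepsilon$, and the same holds for the normal of $uvb$. All other faces tend to faces of $X'$. Hence the features extend analytically.

Up to sign and an additive function of $X'$, the angle $\psi_a:=\phi_{ua}$ is the azimuth of $\omega$ about $x_a-x_u$. The gradients of the two azimuths are nonzero multiples of $\omega\times(x_a-x_u)$ and $\omega\times(x_b-x_u)$. These are independent, so $(\psi_a,\psi_b)$ are local coordinates for $\omega$.

At $\varepsilon=0$, the rotations across $ua$ and $va$ have a common axis and compose to the rotation across the merged edge. This gives (3). The angle $\phi_{uv}$ is analytic in $\omega$ away from the two axes and winds when $\omega$ circles one of them, so it is not constant on any open set. The other angles are nonconstant by (3) and by Lemma 0.2 for $T'$. □

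**Slopes** For $s\in\mathbb R^{\mathcal E}$ define

$$\Theta(X;s)=\bigwedge_{e}\big(s_e\,d\ell_e+\ell_e\,d\phi_e\big).$$

This top-degree form is affine in each *slope* $s_e$. Where $H$ is defined, it vanishes exactly when $H+\operatorname{diag}(s_e/\ell_e)$ is singular.

**Lemma 0.4.** *(Tetrahedron) On a tetrahedron, let two adjacent edges have free slopes $s,s'$. Give each other edge the slope $\kappa_e(\phi_e)$, where $\kappa_e\not\equiv0$ is meromorphic on $\mathbb R$. Then $\Theta$ does not vanish identically in $(X,s,s')$.*

*Proof.* Suppose it does. Work on an open set of outward-oriented tetrahedra on which the four slopes $\kappa_e(\phi_e)$ are finite and nonzero. Number the faces, and write $ij$ for the edge between faces $i$ and $j$, so that the free edges are $24$ and $34$.

Let $N$ be the real symmetric matrix $H+\operatorname{diag}(s_e/\ell_e)$ with $s=s'=0$, and let $\Pi$ be the coordinate projection onto the free edges. The identity also holds for complex $s,s'$, so $(N+\mathrm i\Pi)y=0$ for some $y\ne0$. The imaginary part of $y^*(N+\mathrm i\Pi)y$ gives $\Pi y=0$, and then $Ny=0$.

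Taking the real or imaginary part of $y$, we obtain at each $X$ a nonzero tangent vector. It fixes both features of $24$ and $34$, and it moves the features of each other edge along the line

$$\Lambda_e=\{\kappa_e(\phi_e)\,\delta\ell_e+\ell_e\,\delta\phi_e=0\}.$$

This line depends only on the features of $e$.

Use $p_e=\ell_e/\sin\phi_e$ and $q_e=-\ell_e\cot\phi_e$ as coordinates for those features. Let $r_i$ be the area of face $i$ times $\sqrt{2/(3V)}$, where $V$ is the volume. The law of sines for tetrahedra and the projection formula for areas give

$$p_{ij}=r_ir_j,\qquad \sum_{j\ne i}q_{ij}=r_i^2. \tag{4}$$

Hence $(r_1,r_2,r_3,r_4,q_{12},q_{14})$ are local coordinates on $\Sigma$, and

$$2q_{23}-2q_{14}=r_2^2+r_3^2-r_1^2-r_4^2. \tag{5}$$

Our vector fixes $p_{24}$ and $p_{34}$, so $\delta\log r=(\alpha,\beta,\beta,-\beta)$ for some $\alpha,\beta$. It also fixes $q_{24}$ and $q_{34}$, so (4) and (5) give

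$$\delta q_{14}=-2r_4^2\beta,\qquad \delta q_{23}=(r_2^2+r_3^2-r_4^2)\beta-r_1^2\alpha,\qquad \delta q_{12}=2r_2^2\beta-\delta q_{23}.$$

We describe the lines $\Lambda_e$ in the coordinates $(\delta\log p_e,\delta q_e)$.

If $\beta=0$, then $\alpha\ne0$ and $\Lambda_{12}$ is spanned by $(1,r_1^2)$. This closed condition cannot hold on an open set, because $r_1$ is not a function of $(p_{12},q_{12})$. After shrinking the open set we may therefore normalize $\beta=1$.

Now $\Lambda_{14}$ is spanned by $(\alpha-1,-2r_4^2)$, so $G=(\alpha-1)/r_4^2$ is a function of $(p_{14},q_{14})$. Likewise $\Lambda_{23}$ is spanned by $(2,\delta q_{23})$, so $\delta q_{23}$ is a function of $(p_{23},q_{23})$. By (5),

$$\delta q_{23}-2q_{23}=-2q_{14}-p_{14}^2G.$$

By (4) and (5), the functions $p_{14},q_{14},p_{23},q_{23}$ have independent differentials wherever $r_1\ne r_4$. So both sides are locally constant there. The left side is homogeneous of degree one under scaling of $X$, so the constant is zero.

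Thus $\delta q_{23}=q_{23}\,\delta\log p_{23}$. Since $q_{23}/p_{23}=-\cos\phi_{23}$, this means $\delta\phi_{23}=0$ and $\delta\log\ell_{23}=2$. Membership in $\Lambda_{23}$ then forces $\kappa_{23}(\phi_{23})=0$, a contradiction. □

**Lemma 0.5.** *(Angle-Dependent Slopes) Let $n\ge5$ and let $\rho$ be meromorphic on $\mathbb R$. Then the forms $d\ell_e+\ell_e\,\rho(\phi_e)\,d\phi_e$ are independent a.e.*

*Proof.* There are three cases.

*Case 1: $\rho$ is constant.* Work in the $3n$ vertex coordinates. We have $\tan\phi_e=\ell_eR_e$ with $R_e$ rational. Hence $d\ell_e=\ell_e\xi_e$ and $d\phi_e=\ell_e\eta_e$ for rational forms $\xi_e,\eta_e$. Up to a positive factor, the wedge of our forms is

$$\bigwedge_e(\xi_e+\rho\,\ell_e\eta_e)=\sum_{B\subseteq\mathcal E}\Big(\prod_{e\in B}\ell_e\Big)\Omega_B,$$

with each $\Omega_B$ rational. The $\ell_e^2$ are pairwise nonproportional irreducible polynomials, so the products $\prod_{e\in B}\ell_e$ are linearly independent over the rational functions. By (R2), $\Omega_\emptyset=\bigwedge_e\xi_e\ne0$. So the sum is not identically zero.

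*Case 2: $1/\rho=c_1\phi+c_0$ with $c_1\ne0$.* Suppose $\Theta\equiv0$ for the slopes $c_1\phi_e+c_0$. By Lemma 0.2, the same holds for the slopes $c_1\phi_e+c_0+2\pi c_1jw_e$, for all $j\in\mathbb Z$. The coefficient of $j^m$ is a nonzero multiple of $\bigwedge_e d\ell_e$, contradicting (R2).

*Case 3: $\rho$ is nonconstant and $1/\rho$ is not affine.* We prove a stronger statement by induction on $n\ge5$: if every $\kappa_e$ is meromorphic and not affine, then $\Theta\not\equiv0$ for the slopes $\kappa_e(\phi_e)$.

Suppose $\Theta\equiv0$, and write $\theta_e=\kappa_e(\phi_e)\,d\ell_e+\ell_e\,d\phi_e$. In the chart of Lemma 0.3, no angle is constant on $\{\varepsilon=0\}$. We may thus pass to a smaller product chart, still meeting $\{\varepsilon=0\}$, on which all slopes are finite and nonzero.

At $\varepsilon=0$, the form $\theta_{uv}$ is a nonzero multiple of $d\varepsilon$. So the other forms are dependent when restricted to $\{\varepsilon=0\}$. There, by (3),

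$$\theta_{ua}=\kappa_{ua}(\psi_a)\,d\ell_a'+\ell'_a\,d\psi_a,\qquad \theta_{ua}+\theta_{va}=s_a\,d\ell_a'+\ell_a'\,d\phi_a',$$

where

$$s_a=\kappa_{ua}(\psi_a)+\kappa_{va}(\phi_a'-\psi_a).$$

The same holds for $b$. After we replace $\theta_{va}$ and $\theta_{vb}$ by these sums, only $\theta_{ua}$ contains $d\psi_a$ and only $\theta_{ub}$ contains $d\psi_b$. Therefore the form $\Theta'$ of $T'$ vanishes for the slopes $s_a,s_b$ on the merged edges and $\kappa_e(\phi_e)$ on the others.

The derivative $\partial s_a/\partial\psi_a=\kappa_{ua}'(\psi_a)-\kappa_{va}'(\phi_a'-\psi_a)$ is not identically zero, because its two arguments vary independently and $\kappa_{ua}$ is not affine. So for a.e. $X'$, the numbers $s_a$ and $s_b$ range independently over infinite sets. Since $\Theta'$ is affine in each, it vanishes for *all* values of these two slopes.

For $n=5$ this contradicts Lemma 0.4. For $n\ge6$, we give both merged edges the slope function $\phi^2$ and contradict the induction hypothesis. □

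**Theorem 0.2.** *(Encoder Rigidity) Let $T$ be a template with $n\ge5$ and let $f$ be an encoder. The features $(f(\ell_e,\phi_e))_{e\in\mathcal E}$ are rigid at a.e. $X$ if and only if $\partial f/\partial\ell\not\equiv0$.*

*Proof.* If $f$ does not depend on $\ell$, scaling preserves the features. Otherwise write

$$f(\ell,\phi)=f_0(\phi)+\ell^kf_k(\phi)+O(\ell^{k+1}),\qquad k\ge1,\quad f_k\not\equiv0.$$

We show that for a.e. $X$ the Jacobian is nonzero at the scaled shape $\lambda X$, for small $\lambda>0$.

Suppose first that $f_0$ is constant. Away from the zeros of $h$, the function $\lambda^{-k}(f(\lambda\ell,\phi)-f_0)$ converges with its first derivatives to $\ell^kf_k(\phi)$. The differential of the limit is

$$k\ell^{k-1}f_k\cdot\big(d\ell+\ell\rho\,d\phi\big),\qquad \rho=\frac{f_k'}{kf_k}.$$

Lemma 0.5 gives the claim.

Now suppose that $f_0$ is not constant, and put $\gamma=kf_k/f_0'\not\equiv0$. Divide row $e$ of the Jacobian matrix of $X\mapsto(f(\lambda\ell_e,\phi_e))_e$ by $\partial_\phi f(\lambda\ell_e,\phi_e)$. In the coordinates $\ell$ this leaves

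$$H+\lambda^k\operatorname{diag}\big(\ell_e^{k-1}\gamma(\phi_e)\big)+O(\lambda^{k+1}).$$

Since $H$ is symmetric with kernel $\mathbb R\ell$, its adjugate is $c\,\ell\ell^\top$ with $c\ne0$. The determinant is therefore

$$c\,\lambda^kS+O(\lambda^{k+1}),\qquad S=\sum_e\ell_e^{k+1}\gamma(\phi_e).$$

It remains to exclude $S\equiv0$. Restrict such an identity to $\{\varepsilon=0\}$ in Lemma 0.3 and differentiate in $\psi_a$. This gives $\gamma'(\psi_a)=\gamma'(\phi_a'-\psi_a)$, so $\gamma=c_1\phi+c_0$. Lemma 0.2 then gives $c_1\sum_ew_e\ell_e^{k+1}\equiv0$, so $c_1=0$ by (R2). Finally $c_0\sum_e\ell_e^{k+1}\equiv0$ gives $c_0=0$, contradicting $\gamma\not\equiv0$. □

## Sharpness of the Hypotheses

**Convexity** Take the tetrahedra with vertices

$$x_1=(0,0,1),\quad x_2=(0,0,-1),\quad x_3=(1,0,2),\quad x_4=(2\cos t,2\sin t,2),\qquad 0<t<\pi.$$

Keep the angle at $x_3x_4$ and the other five lengths, which do not depend on $t$. At $t=0$ and $t=\pi$ the tetrahedron is flat, with $x_1,x_2$ on the same side of the line $x_3x_4$. So the interior angle at this edge tends to $0$ at both ends and has an interior maximum. At that convex mesh the mask is not rigid. Unlike in (R2) and (R3), convexity cannot replace genericity in Theorem 0.1.

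**The Pooled Scalar** In the same family, the angle takes some regular value twice. The masked features are rigid at both tetrahedra, so the ambiguity persists on an open set. Thus $W_L$ cannot be dropped from Proposition 0.1.

**Four Points** The function $f=\ell/\sin\phi$ is an encoder. By (4), its six values on a tetrahedron are $\pm r_ir_j$, which depend on only four parameters. Theorem 0.2 therefore fails for $n=4$, although this same encoder is rigid a.e. on every larger template.

## Comparison with Prior Approaches

**Lengths Alone** Gluck's theorem is the mask $L=\mathcal E$ and the encoder $f=\ell$. In (Himmelmann, Schulze, and Winter 2025) it is extended to polygonal faces. We use both results as inputs. In (Jordán and Tanigawa 2019), one extra bar is shown to make a generic 4-connected triangulation globally rigid. Proposition 0.1 also uses $3n-5$ numbers. Its extra number is pooled, and it applies to every template and every mask with $L\ne\emptyset$.

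**Angles Alone** The infinitesimal Stoker theorem (Mazzeo and Montcouquiol 2011; Winter 2026) and its generic form (Amenta and Rojas 2018) prescribe every angle. Through the adjugate of $H$ they give Theorem 0.1 for $|L|=1$. They do not control the smaller principal minors.

**Both Features** In (Wang, Liu, and Tong 2012), (Cho and Kim 2023) and (Anonymous n.d.), a surface is recovered from two numbers per edge. In (Borisov, Dickinson, and Hastings 2010), a convex polytope is determined locally by $|\mathcal E|$ suitably chosen measurements. In Theorems 0.1 and 0.2 the measurements are prescribed in advance.

**Methods** The straight fibers in Lemma 0.1 are an instance of the classical linearity of the fibers of a degenerate gradient map (Hartman and Nirenberg 1959). The contrast between algebraic functions and their multivalued angles is used for flexible polyhedra in (Gaifullin and Ignashchenko 2018). Induction through a short edge follows the vertex splitting of (Whiteley 1990). The additional observation in Lemma 0.5 is that splitting turns the slopes of the merged edges into free parameters.

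## Concluding Remarks

For almost every triangulated sphere, one feature per edge gives local coordinates. The feature may be chosen edge by edge, as long as one length remains. For $n\ge5$ it may instead be produced by any shared encoder that depends on length. In the first case, one pooled scalar also gives global identification among admissible meshes.

These results say nothing about numerical conditioning or about meshes with collinear faces. We leave open the common generalization of the two theorems, in which every edge has its own encoder.

## References

Amenta, N.; and Rojas, C. 2018. Dihedral Rigidity and Deformation. arXiv:1810.01546.

Anonymous. n.d. Improving Local Connectivity in Sparse and Rigid Graphs. Anonymous submission.

Borisov, A.; Dickinson, M.; and Hastings, S. 2010. A Congruence Problem for Polyhedra. *American Mathematical Monthly*, 117(3).

Cho, Y.; and Kim, S. 2023. Rigidity of Nonconvex Polyhedra with Respect to Edge Lengths and Dihedral Angles. arXiv:2307.14769.

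Dehn, M. 1916. Über die Starrheit konvexer Polyeder. *Mathematische Annalen*, 77: 466–473.

Gaifullin, A. A.; and Ignashchenko, L. S. 2018. Dehn Invariant and Scissors Congruence of Flexible Polyhedra. *Proceedings of the Steklov Institute of Mathematics*, 302.

Gluck, H. 1975. Almost All Simply Connected Closed Surfaces Are Rigid. In *Geometric Topology*, 225–239. Springer.

Hartman, P.; and Nirenberg, L. 1959. On Spherical Image Maps Whose Jacobians Do Not Change Sign. *American Journal of Mathematics*, 81.

Himmelmann, M.; Schulze, B.; and Winter, M. 2025. Rigidity of Polytopes with Edge Length and Coplanarity Constraints. arXiv:2505.00874.

Jordán, T.; and Tanigawa, S. 2019. Global Rigidity of Triangulations with Braces. *Journal of Combinatorial Theory, Series B*, 136.

Laman, G. 1970. On Graphs and Rigidity of Plane Skeletal Structures. *Journal of Engineering Mathematics*, 4.

Mazzeo, R.; and Montcouquiol, G. 2011. Infinitesimal Rigidity of Cone-Manifolds and the Stoker Problem for Hyperbolic and Euclidean Polyhedra. *Journal of Differential Geometry*, 87(3): 525–576.

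Pollaczek-Geiringer, H. 1927. Über die Gliederung ebener Fachwerke. *Zeitschrift für Angewandte Mathematik und Mechanik*, 7.

Rastanawi, L.; Sinn, R.; and Ziegler, G. M. 2021. On the Dimensions of the Realization Spaces of Polytopes. *Mathematika*, 67.

Steinitz, E.; and Rademacher, H. 1934. *Vorlesungen über die Theorie der Polyeder*. Springer.

Sverdlov, Y.; and Dym, N. 2025. On the Expressive Power of Sparse Geometric MPNNs. In *International Conference on Learning Representations*.

Wang, S.-H.; Huang, Y.; Baker, J. M.; Sun, Y.-E.; Tang, Q.; and Wang, B. 2025. A Theoretically-Principled Sparse, Connected, and Rigid Graph Representation of Molecules. In *International Conference on Learning Representations*.

Wang, Y.; Liu, B.; and Tong, Y. 2012. Linear Surface Reconstruction from Discrete Fundamental Forms on Triangle Meshes. *Computer Graphics Forum*, 31(8): 2277–2287.

Whiteley, W. 1990. Vertex Splitting in Isostatic Frameworks. *Structural Topology*, 16.

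Whitney, H. 1932. Congruent Graphs and the Connectivity of Graphs. *American Journal of Mathematics*, 54(1): 150–168.

Winter, M. 2026. A Short Polyhedral Proof of the Infinitesimal Stoker Conjecture. arXiv:2609.14645.
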